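# Marginalization in Composed Probabilistic Models without Growth of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional model assembles a multidimensional distribution from low-dimensional ones. Jiroušek (2000) showed how to eliminate one variable from such a model, but his formula merges all distributions containing that variable into a table that can be exponentially large. We prove that this growth is unavoidable for generating sequences, and that it can be avoided by bracketing the operators. Suppose that the distributions are positive and at most $k$-dimensional, and that one retained variable with sufficiently many values never occurs together with an eliminated one. Our main theorem states that the marginal is then a composition of distributions of dimension at most $\max(k,3)$, however many variables are eliminated. The formula is exact and involves only retained variables. When a single variable is eliminated, three such spare variables give a formula of quadratic length, and one is enough in the binary case. Neither positivity nor the existence of a variable outside the affected distributions can be dropped from the hypotheses.

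## 1 INTRODUCTION

Multidimensional probability distributions are manageable when they can be assembled from small tables. Bayesian networks do this with the help of a graph, and compositional models (Jiroušek 1997) by repeated use of a binary operator. In both, marginalization tends to enlarge the tables, because variables that interact through an eliminated variable must afterwards interact directly.

The marginalization theorem of Jiroušek (2000, Theorem 4) turns a generating sequence into a generating sequence for the marginal with one variable removed. One of the new distributions contains every variable that shared a distribution with the removed one. Bína and Jiroušek (2006) developed a marginalization algorithm for these models; see also the survey by Bína, Jiroušek and Kratochvíl (2021). Malvestuto (2014) introduced bracketed compositional expressions, and then studied how to compute and represent their marginals (Malvestuto 2015). For Bayesian networks, Heng, Sun and Guo (2026) characterize the sets onto which a network collapses without new edges. To our knowledge, no earlier result bounds the dimension of the tables after a general marginalization by their dimension before it.

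We obtain such a bound. The denominator in the operator of composition is itself a sum, so a retained variable can be borrowed to carry out the summation over an eliminated one. The difficulty is to move this sum into the numerator and then to return the borrowed variable with its correct distribution.

The second section prepares the identities that achieve this. The third describes what can be composed from two- and three-dimensional distributions. The fourth contains the main result (Theorem 4), the lower bounds that complement it, and a procedure for computing the tables.

## 2 NOTATION AND BASIC PROPERTIES

We identify variables with their indices. Variable $i$ takes values $x_i\in\{0,\dots,d_i-1\}$, where $d_i\ge2$, and $x_S$ denotes a configuration of a finite set $S$ of variables. The *domain* of a distribution is its set of variables. We write $E^{(S)}$ for a marginal of $E$, $U_S$ for the uniform distribution, and $\langle g\rangle$ for the distribution proportional to a positive function $g$. The symbol $[\,\cdot\,]$ is the indicator of a condition. Distributions are positive unless stated otherwise.

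For $A$ and $B$ with domains $S$ and $T$, the operators of composition are

$$A\triangleright B=\frac{AB}{B^{(S\cap T)}},\qquad A\triangleleft B=B\triangleright A .$$

If zeros are allowed, $A\triangleright B$ is defined only when $A^{(S\cap T)}$ vanishes wherever $B^{(S\cap T)}$ does, and $0\cdot0/0=0$.

An *expression* is a bracketed formula built by these operators from distributions, called its *members*. Several members may have the same domain. The *length* of an expression is the number of occurrences of members, and its *dimension* is the largest number of variables in a member. The domain of its value is the union of the domains of its members. In particular, an expression for a marginal cannot contain an eliminated variable.

A *chain* is an expression evaluated from left to right, with any mixture of the two operators. A *generating sequence* $P_1,\dots,P_n$ defines the chain $P_1\triangleright\dots\triangleright P_n$. It is *perfect* if and only if each $P_j$ is a marginal of the value of this chain (Jiroušek 2000, Theorem 2). Inside an expression, $U_S$ always abbreviates a chain of $|S|$ one-dimensional members.

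The first lemma is the familiar step of iterative proportional fitting.

**Lemma 1** *If $E$ is a distribution and $g$ is a positive function of $x_S$, then*
$$\langle Eg\rangle=E\triangleleft\langle Eg\rangle^{(S)} .$$

*Proof.* If $T$ is the domain of $E$, then $\langle Eg\rangle^{(S)}\propto g\,E^{(S\cap T)}$. Substitute this into the definition of $\triangleleft$. $\square$

Thus *multiplying by $g$* costs one member with domain $S$. The next lemma isolates the denominator of Bayes' formula, in the spirit of Besag (1989).

**Lemma 2** *Let $E$ have domain $T$, let $\emptyset\ne W\subsetneq T$, and let $\alpha=E/E^{(T\setminus W)}$. For every positive function $g$ of $x_S$, where $S\subseteq T$, there are distributions $R,R'$ with domain $S$ such that*
$$\bigl(U_{T\setminus W}\triangleright(E\triangleleft R)\bigr)\triangleleft R'\ \propto\ \frac{\alpha}{\sum_{x_W}\alpha g}.$$

*Proof.* Let $R$ multiply by $g$. Composition with $U_{T\setminus W}$ then gives a distribution proportional to $\alpha g/\sum_{x_W}\alpha g$. Let $R'$ multiply by $1/g$. $\square$

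**Lemma 3** *If the variable $w$ does not occur in an expression, replacing every member $R$ by $RU_w$ multiplies the value by $U_w$.*

*Proof.* By the definition of $\triangleright$, we have $(AU_w)\triangleright(BU_w)=(A\triangleright B)U_w$. $\square$

For lower bounds we use the log-linear interaction

$$\Delta_S\, g=\sum_{x_S\in\{0,1\}^S}(-1)^{\sum_{i\in S}x_i}\log g(x_S,0),$$

in which the variables outside $S$ are set to $0$. It turns products into sums, and it vanishes if there is a variable of $S$ on which $g$ does not depend.

**Lemma 4** *Let $E$, with domain $T$, be the value of an expression in which zeros are allowed.*

1. *$E$ vanishes at a configuration if and only if some member does.*
2. *If $E$ is positive, the expression is a chain, and $\Delta_SE\ne0$, then the domain of some member contains $S$.*
3. *If $E$ is positive and $\Delta_TE\neq0$, then some member has domain $T$.*

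*Proof.* The first assertion holds for one composition, and hence for all expressions. In the other two, all members are therefore positive.

Each step of a chain multiplies the current value by a function of the variables of the new member. This gives the second assertion.

For the third, use induction on the length and write $E=A\triangleright B$. If $A$ has domain $T$, then $E=A$, and the induction hypothesis applies to $A$. Otherwise both $A$ and the denominator omit a variable of $T$. Then $\Delta_TB=\Delta_TE\ne0$, so $B$ has domain $T$, and the induction hypothesis applies to $B$. $\square$

Lemma 2 produces the reciprocal of a sum. One could recover the sum by applying it again with an indicator as $g$, but by Lemma 4 the resulting zeros could never be removed. The following theorem finds a positive $g$ that does the same work exactly.

**Theorem 1** *Let $T$ be the disjoint union of $X,W,Y,Z$, the last three nonempty, with configurations $x,w,y,z$. Let $Z$ have at least as many configurations as $Y$. Suppose that $E$ has domain $T$ and $E(w\mid x,y,z)=\alpha(w\mid x)$. Let $\kappa(y,w,x)>0$ depend only on the variables in a set $S$, where $Y\subseteq S\subseteq T\setminus Z$. Put*
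$$f(y,x)=\sum_w\alpha(w\mid x)\,\kappa(y,w,x).$$
*Then there is an expression whose value $E'$ has domain $T$ and satisfies*
$$E'(y\mid x,w,z)=\frac{f(y,x)}{\sum_{y'}f(y',x)} .$$
*Its members are one copy of $E$, four distributions with domain $S\cup Z$, and at most $2|T|$ one-dimensional distributions.*

*Proof.* Rescale $\kappa$ so that $\kappa\le1$, and suppress $x$ in the notation. Identify the configurations of $Y$ with a subset of the $\zeta$ configurations of $Z$. Let $\pi$ map the latter onto this subset, with $\pi(y)=y$.

Lemma 2, applied with the set $W$ and the function $\kappa(\pi(z),w)$, gives a distribution proportional to $\alpha(w)/f(\pi(z))$. Apply Lemma 2 to it, with the set $W\cup Z$ and the positive function

$$g(y,w,z)=[z=y]\bigl(1-\kappa(y,w)\bigr)+\frac{\kappa(\pi(z),w)}{\zeta}.$$

We have

$$\sum_{w,z}\frac{\alpha(w)\,g(y,w,z)}{f(\pi(z))}
=\frac{1-f(y)}{f(y)}+\frac1\zeta\sum_z\frac{f(\pi(z))}{f(\pi(z))}=\frac1{f(y)} .$$

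Hence $E'\propto\alpha(w)f(y)/f(\pi(z))$, which has the required conditional distribution. $\square$

## 3 GENERATING EXPRESSIONS

By Lemma 4, a distribution whose highest interaction is nonzero cannot be composed from smaller ones. One additional independent variable removes this obstacle. The proof adapts the commutator programs of Barrington (1989) and Ben-Or and Cleve (1992).

**Theorem 2** *Let $Q$ be a distribution with domain $S$ and $\nu$ entries. Let $w\notin S$ satisfy $d_w\ge d_i$ for all $i\in S$. Then $QU_w$ is the value of an expression of dimension at most $3$ and length $O(\nu^3)$.*

*Proof.* Let $S=\{1,\dots,t\}$. For each $i$ we construct a distribution $B_i$ with domain $T=\{1,\dots,i,w\}$ such that

$$B_i(x_i\mid x_1,\dots,x_{i-1},x_w)=Q(x_i\mid x_1,\dots,x_{i-1}).$$

Then $QU_w=U_w\triangleright B_1\triangleright\dots\triangleright B_t$.

Fix $i$ and write $x=(x_1,\dots,x_{i-1})$, $a=x_i$ and $b=x_w$. Say that a distribution $E$ with domain $T$ has *state* $\varphi$ if $E(a\mid x,b)$ equals

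$$\alpha(a)=\frac{e^{\varphi(a,x)}}{\sum_{a'}e^{\varphi(a',x)}}.$$

States are taken modulo functions of $x$ and form a finite-dimensional vector space $\Phi$. The state of $U_T$ is $0$. We use two kinds of steps.

A *shift* adds a function of $a$ to the state. It is a multiplication by a function of one variable.

A *swap* is specified by an index $u<i$, a value $\xi$ of $x_u$, a transposition $\sigma$ of the values of $x_i$, and a number $\varepsilon>0$. Let $\sigma_x$ be $\sigma$ if $x_u=\xi$, and the identity otherwise. Let $\pi(b)=\min(b,d_i-1)$. Apply Lemma 2 with $W=\{i\}$ and $g=\varepsilon+[a=\sigma_x\pi(b)]$. The result is proportional to $\alpha(a)\beta(b)$, where

$$\beta(b)=\frac1{\varepsilon+\alpha(\sigma_x\pi(b))}.$$

Apply Lemma 2 again, with $W=\{w\}$ and $g=\varepsilon+[a=b]$. The result has state

$$-\log\Bigl(\beta(a)+\varepsilon\sum_{b'}\beta(b')\Bigr).$$

This formula is smooth in $(\varepsilon,\varphi)$ on a neighbourhood of $\{0\}\times\Phi$. At $\varepsilon=0$ it gives the state $\varphi(\sigma_xa,x)$. All members added by a swap have at most three variables.

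Consider first the formal case $\varepsilon=0$. Fix a configuration $x^*$ and a value $a^*\ne0$. Let $\sigma$ exchange $0$ and $a^*$, and put $v(a)=[a=a^*]-[a=0]$, so that $v\circ\sigma=-v$. Let the program $\Pi_0(\lambda)$ be the shift by $\lambda v$. For $1\le u<i$, let $\Pi_u(\lambda)$ be

$$\Pi_{u-1}(\lambda/2),\quad\text{swap},\quad\Pi_{u-1}(-\lambda/2),\quad\text{swap},$$

where both swaps use $u$, $x^*_u$ and $\sigma$. By induction, $\Pi_u(\lambda)$ adds $\lambda v$ at those $x$ that agree with $x^*$ in the first $u$ coordinates, and changes nothing elsewhere.

Now start from $U_T$ and run the programs $\Pi_{i-1}(\lambda_{x^*,a^*})$ for all pairs $(x^*,a^*)$, with a common $\varepsilon$. Denote the final state by $\Psi(\varepsilon,\lambda)$. The map $\Psi$ is smooth near every point $(0,\lambda)$, and $\Psi(0,\cdot)$ is a linear bijection onto $\Phi$. By the implicit function theorem, the state required for $B_i$ equals $\Psi(\varepsilon,\lambda)$ for some $\lambda$ and some $\varepsilon>0$. For this choice all the steps are legitimate.

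For each of the $t$ indices $i$ there are at most $\nu$ programs. Each has $O(2^t)$ steps, and each step adds $O(t)$ members. Since $2^t\le\nu$, the length is $O(\nu^3)$. $\square$

For binary variables there is a complete characterization. Its proof uses the observation of Younes (1996) that one auxiliary binary variable can adjust a highest interaction; see also Montúfar and Rauh (2017).

**Theorem 3** *Let $Q$ be a distribution of a set $V$ of at least three binary variables. If $\Delta_VQ=0$, then $Q$ is the value of an expression of dimension at most $2$. Otherwise every expression with value $Q$ has dimension $|V|$.*

*Proof.* The second assertion follows from Lemma 4. Let $\mathcal E(T)$ be the set of distributions with domain $T$ that are values of expressions of dimension at most $2$. We prove the following statement, for all sets $T$ of binary variables, by induction on $t$.

$(*_t)$ If $E\in\mathcal E(T)$, $S\subsetneq T$, $|S|\le t$, and $g$ is a positive function of $x_S$, then $\langle Eg\rangle\in\mathcal E(T)$.

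Note first that $(*_{t-1})$ has this consequence: if $A$ has domain $S$, $|S|=t$ and $\Delta_SA=0$, then $A\in\mathcal E(S)$. Indeed, $\pm\Delta_SA$ is the coefficient of $\prod_{i\in S}x_i$ in the multilinear expansion of $\log A$. So $A$ arises from $U_S$ by multiplications by functions of at most $t-1$ variables. In particular, the statements $(*_t)$ imply the theorem.

For $t\le2$, use Lemma 1. Let $|S|=t\ge3$ and choose $w\in T\setminus S$. For an affine function $h$ of $x_S$, put $\gamma=\exp(x_wh(x_S))$. This is a product of functions of at most two variables, and

$$\langle Eg\gamma\rangle^{(S)}\propto a_0(x_S)+a_1(x_S)e^{h(x_S)},$$

where $a_0$ and $a_1$ are positive and independent of $h$.

Take $h=\tau\bigl(\frac12-\operatorname{dist}(x_S,x^*)\bigr)$, with the Hamming distance to a fixed $x^*$, and let $\tau\to\infty$. The right-hand side tends to infinity at $x^*$ and to a positive limit elsewhere. Its interaction $\Delta_S$ therefore tends to $+\infty$ or $-\infty$, according to the parity of $x^*$. The space of affine functions is connected, so for some $h$ the distribution $A=\langle Eg\gamma\rangle^{(S)}$ has $\Delta_SA=0$. Hence $A\in\mathcal E(S)$.

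By Lemma 1, $\langle E\gamma\rangle\in\mathcal E(T)$. Since $g$ depends only on $x_S$, we have $A\triangleright\langle E\gamma\rangle=\langle Eg\gamma\rangle$. Multiplying by the factors of $1/\gamma$ gives $\langle Eg\rangle\in\mathcal E(T)$. $\square$

## 4 MARGINALIZATION

Let $P=P_1\triangleright\dots\triangleright P_n$, where $P_j$ is positive with domain $K_j$. A variable of $K_j$ is *new* there if it lies in no earlier domain, and *old* otherwise. We assume that every $K_j$ has a new variable, since otherwise $P_j$ can be deleted. Put

$$V=\bigcup_jK_j,\qquad N=|V|,\qquad k=\max_j|K_j|,\qquad d=\max_id_i .$$

We eliminate a set $H$, where $\emptyset\ne H\subsetneq V$. Write

$$L=V\setminus H,\qquad M=P^{(L)},\qquad J=\{j:K_j\cap H\ne\emptyset\},\qquad C=\bigcup_{j\in J}K_j\setminus H .$$

For $H=\{\ell\}$, the formula of Jiroušek (2000) contains a distribution with domain $C$. Our result is stated in terms of three notions.

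- A variable is *spare* if it lies in $L\setminus C$ and has at least as many values as each variable of $C\cup H$. If all variables have equally many values, every variable of $L\setminus C$ is spare.
- Join two variables of $H$ if they lie in a common $K_j$. The connected components are the *clusters*, and $c$ is the size of the largest.
- Put $\Lambda_j=H\cap(K_1\cup\dots\cup K_j)\cap(K_{j+1}\cup\dots\cup K_n)$. The *width* of $H$ is $\omega=\max(1,\max_j|\Lambda_j|)$.

Number the variables $1,\dots,N$ in order of first appearance. Among the new variables of each $K_j$, put the retained ones first. If $i$ is new in $K_j$, let

$$F_i=K_j\cap\{1,\dots,i\},\qquad p_i=P_j(x_i\mid x_{F_i\setminus\{i\}}).$$

Then $P=\prod_ip_i$. Likewise $M=\prod_{i\in L}q_i$, where $q_i$ is the conditional distribution of $i$ given the earlier retained variables.

Call $i\in L$ *affected* if $F_i$ meets $H$. Affected variables lie in $C$, and $q_i=p_i$ for all other $i\in L$. For an affected $i$, the set $F_i\cap H$ lies in one cluster. Let $\Gamma_i$ and $C_i$ consist of the variables preceding $i$ in this cluster and in $C$, respectively. Cancelling the factors that do not involve the cluster gives

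$$q_i=\frac{\sum_{x_{\Gamma_i}}G_i\,p_i}{\sum_{x_{\Gamma_i}}G_i},\qquad G_i=\prod_{u<i,\ F_u\cap\Gamma_i\ne\emptyset}p_u . \tag{1}$$

Thus $q_i$ depends only on the variables in $C_i\cup\{i\}$.

The next lemma shows how borrowed variables are returned.

**Lemma 5** *Let $D=\{s_1<\dots<s_r\}$ be a nonempty set of spare variables, and let $L\setminus D=\{i_1<\dots<i_t\}$. For each affected $i$, let $B_i$ be a distribution of $C_i\cup\{i\}$ and some variables of $D$, in which the conditional distribution of $i$ given all other variables is $q_i$. For each other $i\in L\setminus D$, new in $K_j$, let $B_i=P_j^{(F_i)}$. Then*

$$M=U_D\triangleright B_{i_1}\triangleright\dots\triangleright B_{i_t}\triangleleft P^{(F_{s_1})}\triangleleft\dots\triangleleft P^{(F_{s_r})}. \tag{2}$$

*Proof.* Each $B_i$ adds only the variable $i$, so the right compositions produce $U_D\prod_{i\in L\setminus D}q_i$. Multiplying successively by $p_{s_1},\dots,p_{s_r}$ gives $M$.

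After the multiplication by $p_{s_u}$, we have a product of conditional distributions in the order of $L$. These agree with the conditionals of $M$ up to and including $s_u$. The marginal for $F_{s_u}$ is therefore $P^{(F_{s_u})}$, and by Lemma 1 the multiplication is the left composition shown in (2). $\square$

**Theorem 4** *Let $P_1,\dots,P_n$ be a generating sequence of positive distributions of dimension at most $k$. Let $H$ be the set to be eliminated, and let $s$ be the number of spare variables. In each of the following cases, $(P_1\triangleright\dots\triangleright P_n)^{(V\setminus H)}$ is the value of an expression with the stated bounds.*

| | Assumption | Dimension at most | Length |
|---|---|---|---|
| (a) | $s\ge1$ | $\max(k,3)$ | finite |
| (b) | $s\ge c+1$ | $k+1$ | $O(N^2)$ |
| (c) | $s\ge c+2$ | $\max(k,3)$ | $O(N^2)$ |
| (d) | $s\ge c$, and the variables of $C$ are binary | $k$ | $O(N^2)$ |
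| (e) | $s\ge3\omega+1$ | $\max(k,3)$ | $N^3d^{O(k+\omega)}$ |

*The implied constants are absolute.*

*Proof.* By Lemma 5 it suffices to find an expression for $B_i$ for each affected $i$. There are fewer than $N$ such variables, and the remaining $O(N)$ members of (2) have dimension at most $k$. Fix $i$ and write $x$ for a configuration of $C_i$.

*(a)* Apply Theorem 2 to $Q=U_{C_i}q_i$ and a spare variable $w$.

For the next three cases we use a common construction. To let a variable $w$ *stand for* a variable $h$ with $d_h\le d_w$, choose a surjection $\pi$ from the values of $w$ onto those of $h$. Substitute $x_h=\pi(x_w)$ everywhere, and include once the factor $1/|\pi^{-1}(\pi(x_w))|$. Summation over $x_w$ then has the same effect as summation over $x_h$.

Let a set $W$ of $|\Gamma_i|\le c$ spare variables stand for $\Gamma_i$. Let $T$ consist of $C_i\cup\{i\}\cup W$ and the further spare variables named in each case. Start from $U_T$, and multiply by the factors of $G_i$ and by the one-variable factors just described. This uses $O(N)$ members of dimension at most $k$. In the resulting distribution $E$, the conditional distribution $\alpha$ of $W$ given the other variables depends only on $x$. By (1),

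$$\sum_{x_W}\alpha\,p_i=q_i .$$

*(b)* Take a further spare variable $z$. Apply Theorem 1 with $X=C_i$, $Y=\{i\}$, $Z=\{z\}$ and $\kappa=p_i$. This gives $B_i$ with length $O(N)$ and dimension at most $k+1$.

*(c)* Take two further spare variables $v$ and $z$. Let $A=I+\varepsilon\mathbf 1$, where $\mathbf 1$ is the all-ones matrix of order $d_i$. Regard $p_i$ as a vector indexed by $x_i$. For small $\varepsilon>0$, the vector $p'=A^{-1}p_i$ is positive for every configuration of $F_i\setminus\{i\}$.

Index $p'$ by a copy $i'$ of the variable $i$, let $v$ stand for $i'$, and multiply $E$ by $p'$. This uses members of dimension at most $k$. Now apply Theorem 1 with $W\cup\{v\}$ in place of $W$, with $Y=\{i\}$, $Z=\{z\}$ and $\kappa=A(x_i,x_{i'})$. Since $Ap'=p_i$, the function $f$ equals $q_i$ up to a factor depending on $x$. The four additional members have domain $\{i,v,z\}$, and the length is $O(N)$.

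*(d)* Apply Lemma 2 to $E$ and $W$, taking for $g$ the function $p_i$ with $x_i$ replaced by $1-x_i$. The result is proportional to

$$\frac{\alpha}{q_i(1-x_i\mid x)}=\frac{\alpha\;q_i(x_i\mid x)}{q_i(0\mid x)\,q_i(1\mid x)} .$$

It can serve as $B_i$, and it has length $O(N)$ and dimension at most $k$.

*(e)* We first write $q_i$ as a product of matrices. Let $i$ be new in $K_j$. By our numbering, $F_i\cap H\subseteq\Lambda_{j-1}$. Let $j_1<\dots<j_r$ be the elements of $J$ below $j$. The sets $\Lambda_e$ are empty for $e<j_1$ and change only at indices in $J$.

For $u\le r$, define a matrix $\Theta_u(x)$ with rows indexed by the configurations of $\Lambda_{j_u}$ and columns by those of $\Lambda_{j_u-1}$. To obtain an entry, take the conditional distribution in $P_{j_u}$ of the new variables given the old ones. Sum it over all configurations of $\Lambda_{j_u-1}\cup(K_{j_u}\cap H)$ that agree with the row and the column. This matrix is nonnegative and has no zero column.

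Let $\Theta_{r+1}(x)$ have rows indexed by $x_i$ and columns by the configurations of $\Lambda_{j-1}$. Its entries are the values of the product of those $p_e$ for which $e\le i$ is new in $K_j$. This matrix is positive. Each of the $r+1$ matrices depends on at most $k$ coordinates of $x$. Summing out each eliminated variable after its last occurrence shows that

$$q_i(\cdot\mid x)\propto\Theta_{r+1}\Theta_r\cdots\Theta_1 ,$$

with a factor depending only on $x$.

Next we make all the matrices positive. Put $A_0=1$, $A_{r+1}=I$, and $A_u=I+\varepsilon_u\mathbf 1$ for $1\le u\le r$, each of the appropriate order. Let

$$\Theta'_u=A_u\Theta_uA_{u-1}^{-1}.$$

The product is unchanged. The matrix $A_{r+1}\Theta_{r+1}$ is positive. So is $A_u\Theta_u$ whenever $\varepsilon_u>0$, because $\Theta_u$ has no zero column. There are finitely many $x$, so by continuity we can choose positive $\varepsilon_r,\dots,\varepsilon_1$, in this order, making every $\Theta'_u(x)$ positive.

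Among $3\omega+1$ spare variables, set aside one with the most values and call it $w^*$. Divide the others into three groups of size $\omega$. Let $Z$ be a group with the most configurations, and let $W_0,W_1$ be the other two. We work with the domain $T=C_i\cup\{i\}\cup W_0\cup W_1\cup Z$.

Fix a surjection $\pi$ from the configurations of a group $W$ onto the index set of a vector $\theta(x)$. Say that a distribution *holds $\theta$ in $W$* if the conditional distribution of $W$ given all other variables depends only on $x$, and its image under $\pi$ is proportional to $\theta(x)$. Initially $U_T$ holds the scalar $1$ in $W_0$.

Suppose that $\theta=\Theta'_{u-1}\cdots\Theta'_1$ is held in $W\in\{W_0,W_1\}$. Let $Y$ be the other of these two groups, and let $\pi'$ map its configurations onto the rows of $\Theta'_u$. Apply Theorem 1 with $X=T\setminus(W\cup Y\cup Z)$ and

$$\kappa(y,w,x)=\frac{\Theta'_u(x)\bigl(\pi'(y),\pi(w)\bigr)}{|\pi'^{-1}(\pi'(y))|}.$$

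The result holds $\Theta'_u\theta$ in $Y$. In the last step, $u=r+1$, take $Y=\{i\}$ and the identity for $\pi'$. This yields the conditional distribution $q_i$ by an expression of length $O(N^2)$ and dimension at most $k+3\omega$.

Finally, replace each member $R$ of this expression by $RU_{w^*}$. By Lemma 3, the conditional distribution of $i$ is still $q_i$. By Theorem 2, each $RU_{w^*}$ can be replaced by an expression of dimension at most $3$ and length $O(d^{3(k+3\omega)})$. This gives the required $B_i$. $\square$

For a single eliminated variable we have $c=1$. Three spare variables then give quadratic length with dimension at most $\max(k,3)$, and one suffices in the binary case. The hidden states of a hidden Markov chain, listed in temporal order with their observations, have width $1$. Four spare variables therefore suffice to eliminate all of them with polynomial length.

The construction is local: the expressions for the affected variables depend only on the distributions that meet $H$. If a model has too few spare variables, one can append independent uniform ones. The theorem then represents the product of $M$ with their uniform distribution.

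We now show that both the brackets and a variable outside $C$ are needed.

**Theorem 5** *Fix the sets $K_1,\dots,K_n$ and the numbers $d_i$. Let $H=\{\ell\}$, where $\ell$ lies in at least two of the sets. For Lebesgue-almost all positive $P_1,\dots,P_n$, every chain with value $M$ has a member whose domain contains $C$. If $C=L$, the same holds for every expression with value $M$.*

*Proof.* By Lemma 4 it suffices to show that $\Delta_CM\ne0$ almost everywhere. This is a real analytic function on a connected parameter set, so one example suffices.

For $j\notin J$, take $P_j$ uniform. Let $e=\min J$. Give $P_e$ a uniform marginal for $K_e\setminus\{\ell\}$, and let the conditional odds of $x_\ell=1$ against $x_\ell\ne1$ be $\lambda\rho_e$. Here $\lambda>0$, and $\rho_e$ equals $2$ if all variables of $K_e\setminus\{\ell\}$ equal $1$, and equals $1$ otherwise.

For $j\in J\setminus\{e\}$, let the old variables be uniform. Let the new variables be conditionally uniform unless all the old ones, including $\ell$, equal $1$. In that case give the all-ones configuration twice the probability of each other configuration. Let $\rho_j$ be the ratio of this conditional distribution at $x_\ell=1$ to the uniform one.

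Each $\rho_j$, as a function of $x_{K_j\setminus\{\ell\}}$, has its unique maximum at the all-ones configuration. Hence so does $\rho=\prod_{j\in J}\rho_j$, as a function of $x_C$. Summation over $x_\ell$ gives

$$M\propto\frac{1+\lambda\rho}{1+\lambda\rho_e}.$$

The denominator omits a variable of $C$, namely any new variable of the second set containing $\ell$. Thus $\exp\Delta_CM$ is a product of factors $(1+\lambda\rho(x_C))^{\pm1}$. As a rational function of $\lambda$, it has a zero or a pole at $-1/\rho(1,\dots,1)$. It therefore differs from $1$ for some $\lambda>0$. $\square$

So the table of dimension $|C|$ in Jiroušek's formula cannot be avoided by any method whose output is a generating sequence. Perfect inputs do not help, since replacing each $P_j$ by $P^{(K_j)}$ makes the sequence perfect without changing $P$.

When all variables have equally many values, Theorems 4 and 5 give a dichotomy in the setting of Theorem 5. If $C\ne L$, dimension $\max(k,3)$ always suffices. If $C=L$, the full dimension $N-1$ is almost always necessary. When the retained variables are binary, Theorem 3 decides between dimension at most $2$ and full dimension for every $H$ and every positive input.

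Positivity is also needed. Let $x_\ell$ be uniform on $r$ values, and attach to each value $h$ its own block of $k-1$ binary variables. Given $x_\ell$, let the blocks be independent and uniform, except that block $h$ cannot be all zero when $x_\ell=h$. Append any number of independent uniform variables. This model has a generating sequence of dimension $k$, and its marginal without $\ell$ vanishes exactly when all blocks are zero. By Lemma 4, some member of any expression for the marginal vanishes at such a configuration. That member must contain all $r(k-1)$ block variables, or it would create further zeros.

The members supplied by Lemma 1 are small tables, but they are defined by sums that may be long. At the price of an arbitrarily small error, these sums can be avoided.

**Theorem 6** *Let the sequence be perfect, with positive rational entries. Let $H=\{\ell\}$, and suppose that there are two spare variables. For $0<\varepsilon<1$, one can compute an expression of dimension at most $k+1$ and length $O(N^2)$ whose value $M'$ satisfies $|\log(M'/M)|\le\varepsilon$ everywhere. The time is polynomial in the size of the input and in $\log(1/\varepsilon)$.*

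*Proof.* Use construction (b). Since the sequence is perfect, the last members of (2) are marginals of given tables.

For $u\in C_i$, let $\mu_u$ give probability $1-\eta$ to $0$ and divide $\eta$ equally among the other values. Throughout the construction of $B_i$, use $\mu_u$ in place of the uniform member for $u$. Then $E$ and the outcomes of Lemma 2 acquire the factor $\mu=\prod_{u\in C_i}\mu_u$. This does not affect any conditional distribution given $x_{C_i}$, so (2) remains exact.

Apart from one-dimensional members and marginals of given tables, every member has the form $\langle\mu\psi\rangle^{(S)}$, and has polynomially many entries. The function $\psi$ depends on $x_{C_i}$ and three further variables, and is independent of $\eta$. It is a product of factors used to build $E$, or a product and quotient of the functions $\alpha,\kappa,f,g$ in the proof of Theorem 1. Each value of $\psi$ is therefore a rational number computable in polynomial time. In particular, $2^{-b}\le\psi\le2^b$ for a polynomial bound $b$.

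In the sum defining such a member, keep only the terms in which $x_u=0$ for all $u\in C_i\setminus S$, and then normalize. At most $d^3$ terms remain for each entry. If $N\eta\le\frac12$, the ratio of the omitted sum to the retained sum is at most

$$2^{2b}\bigl((1-\eta)^{-N}-1\bigr)\le2^{2b+1}N\eta=:\delta .$$

Thus the logarithm of each entry changes by at most $\delta$.

If the logarithms of $A$ and $B$ change by at most $a$ and $a'$, that of $A\triangleright B$ changes by at most $a+2a'$. For an expression of length $m=O(N^2)$, the total error is therefore at most $3^m\delta$. Choose for $\eta$ a power of $\frac12$ with $N\eta\le\frac12$ and $3^m\delta\le\varepsilon$. Polynomially many bits suffice. $\square$

As an illustration, consider binary variables and the sequence

$$P_1(x_0,x_1),\ P_2(x_0,x_2),\ \dots,\ P_m(x_0,x_m),\ P_{m+1}(x_m,x_w),$$

from which variable $0$ is to be eliminated. Variable $w$ is spare. Let $P_j'$ be $P_j$ with $x_0$ renamed $x_w$, and let $\bar P_j'(x_w,x_j)=P'_j(x_w,1-x_j)$. Put

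$$R_i(a,x_i)\propto\sum_{x_1,\dots,x_{i-1}}\frac{P(x_0=a\mid x_1,\dots,x_{i-1})}{q_i(1-x_i\mid x_1,\dots,x_{i-1})},$$

where $a$ is the value of $x_w$. The computation in case (d) gives

$$B_i=\bigl(U_{\{1,\dots,i\}}\triangleright(P'_1\triangleright\dots\triangleright P'_{i-1}\triangleright\bar P'_i)\bigr)\triangleleft R_i,$$

$$M=U_w\triangleright B_1\triangleright\dots\triangleright B_m\triangleleft P^{(\{m,w\})}.$$

This exact formula has $m^2+2m+2$ members, each with at most four entries. For $m=100$ it uses $10\,202$ such tables. For almost all inputs, every generating sequence for the same marginal contains a table with at least $2^{100}$ entries.

## 5 CONCLUSIONS

We have shown that the growth of dimension under marginalization comes from the restriction to unbracketed formulae. With brackets and one spare variable, any set of variables can be eliminated from a positive model using tables of dimension at most $\max(k,3)$. With a few more spare variables, the formula has polynomial size whenever the eliminated set has bounded clusters, or when $k$ and its width are bounded.

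These results concern the representation of the marginal. They do not make subsequent inference easy, since evaluating a bracketed expression operator by operator may require high-dimensional sums.

Two questions remain open. We do not know whether a single spare variable gives polynomial length when one variable is eliminated and the variables are not binary. Nor do we know whether the tables of a short formula can always be computed exactly in polynomial time; Theorem 6 computes them to any prescribed precision.
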